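# The Price of Estimating the Densities First: Minimax Rates for Two-Step Importance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning under covariate shift relies on the *importance*, the ratio of the test and training input densities. Direct methods such as KLIEP rest on the premise that dividing two separately estimated densities is a poor way to obtain it. The difficulty of density estimation does not establish this premise, because the two errors can cancel. In this paper, we bound the minimax Kullback-Leibler risk over *all* such two-step estimators, leaving the input distribution unrestricted. For Hölder importance functions, two-step estimation is rate optimal if and only if the smoothness is at most one. For a single Gaussian kernel in $d$ dimensions, direct estimation attains nearly $1/n$, whereas the best two-step rate lies between $n^{-2/(d+1)}$ and the histogram rate $n^{-2/(d+2)}$. Once $d$ exceeds a multiple of $\log n$, the best two-step rate is exactly $1/\log n$, and a ratio of two mixture maximum likelihood estimators attains it. KLIEP retains the rate $n^{-1/2}$ in every dimension.

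**Keywords**

Covariate shift, Density ratio, Curse of dimensionality, Minimax lower bound, Kullback-Leibler divergence.

## 1 Introduction

A predictor is often trained on inputs from one distribution and used on inputs from another. If the conditional law of the output stays the same, the mismatch can be corrected by weighting the training losses with the *importance* (Shimodaira, 2000):

$$w(x):=\frac{p_{\rm te}(x)}{p_{\rm tr}(x)}.$$

There are two ways to estimate $w$. A *two-step* method fits one function to the test inputs, fits another to the training inputs, and divides. A *direct* method fits the ratio to both samples at once. Huang et al. (2007) and Sugiyama et al. (2008) advocated the second way, and the latter introduced the Kullback-Leibler Importance Estimation Procedure (KLIEP). Their reason was that densities are hard to estimate in high dimensions. This instance of Vapnik's (1998) advice against solving a harder intermediate problem became the starting point of a field (Sugiyama et al., 2012).

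The argument has a gap, however. Two useless density estimates can have an accurate ratio. For example, two histograms on a common partition estimate a Lipschitz importance at the optimal rate, however rough the densities are. One might therefore expect a better density estimator to exploit a smoother importance, or a parametric one, in the same way. Comparisons with particular density estimators cannot exclude this.

In this paper, we show that the cancellation has a limit, and we locate it. Two-step estimation stops being optimal exactly beyond one derivative. No further smoothness improves on the histogram by as much as removing one input dimension would, even if the importance is a single Gaussian kernel. In high dimensions some cancellation survives. We construct a two-step estimator with dimension-free rate $1/\log n$ and prove that this rate is optimal.

The lower bounds use the fact that the output of a two-step method telescopes along a chain of distributions. A chain of admissible shifts can concentrate a distribution on one point. This forces an accurate two-step method to track the mass of that point, and the resulting sampling noise does not cancel.

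## 2 Two-Step Importance Estimation

In this section, we define the estimators to be compared.

### 2.1 Formulation and Notation

Let $\mathcal D$ be the closed unit ball of $\mathbb R^d$. We observe independent i.i.d. samples $X^{\rm te}$ and $X^{\rm tr}$, each of size $n$, from distributions $P$ and $Q$ on $\mathcal D$. We write $Pf=\int f\,dP$, and $P_n,Q_n$ for the empirical distributions.

An *importance model* $\mathcal W$ is a set of continuous functions $\mathcal D\to[\eta,1/\eta]$ containing the constant $1$, where $\eta>0$. A pair $(P,Q)$ is *admissible* if

$$w:=\frac{dP}{dQ}=\frac{v}{Qv}\quad\text{for some }v\in\mathcal W.$$

Nothing is assumed about $Q$.

**Definition 1** *A two-step estimator has the form*

$$\widehat w(x)=\frac{A(X^{\rm te})(x)}{B(X^{\rm tr})(x)},\tag{1}$$

*where $A$ and $B$ are positive and jointly measurable. They may also depend on a shared random seed that is independent of the samples.*

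The maps $A$ and $B$ may differ, may be designed for $\mathcal W$ and $n$, and need not produce normalized or accurate densities. The only restriction is that neither sees the other's sample. Signed estimates, such as those from higher-order kernels, gain nothing: taking absolute values and replacing zeros by one preserves every positive finite ratio.

We use the loss underlying KLIEP, extended to unnormalized estimates:

$$\mathrm{KL}(\widehat w):=P\log\frac{w}{\widehat w}+Q\widehat w-1.\tag{2}$$

Let $R_n(\mathcal W)$ be the infimum, over all estimators, of the supremum of $\mathrm E\,\mathrm{KL}(\widehat w)$ over admissible pairs. Let $R_n^{\rm two}(\mathcal W)$ be the same infimum over two-step estimators.

By KLIEP over $\mathcal W$ we mean $\widehat w=\widehat v/Q_n\widehat v$, where $\widehat v$ maximizes $P_n\log v-\log Q_nv$ over $\mathcal W$. Maximizers over infinite classes are taken to within $1/n$ from a countable subset that is dense in the supremum norm.

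### 2.2 Two Estimators of the Form (1)

The *histogram ratio* fixes a partition and sets

$$\widehat w(x)=\frac{1+nP_n(I)}{1+nQ_n(I)}\quad\text{for $x$ in the cell $I$}.\tag{3}$$

For high dimensions we propose the *mixture ratio*. Let $K_\sigma(x,c)=\exp(-\|x-c\|^2/2\sigma^2)$, and let $H$ be the reproducing kernel Hilbert space of $K_1$. With $\tau=\min(1,60/\log n)$, let $\mathcal F$ be the convex hull of the functions

$$g_\theta(x):=\exp\left(\theta(x)-\frac\tau2\|\theta\|_H^2\right),\qquad\theta\in H,\quad\|\theta\|_H\le2/\tau.\tag{4}$$

Up to a common factor, $g_\theta(x)$ equals $\exp(-\|K_1(x,\cdot)-\tau\theta\|_H^2/2\tau)$. Thus $\mathcal F$ consists of Gaussian location mixtures in feature space. The mixture ratio is $\widehat f_{\rm te}/\widehat f_{\rm tr}$, where $\widehat f_{\rm te}$ maximizes $P_n\log f$ and $\widehat f_{\rm tr}$ maximizes $Q_n\log f$ over $\mathcal F$.

## 3 Theoretical Analyses

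In this section, we compare $R_n^{\rm two}$ with $R_n$. There are three conclusions.

- Two-step estimation is optimal up to one derivative and polynomially suboptimal beyond it (Theorem 1).
- It suffers the curse of dimensionality even for parametric importance models, and the histogram ratio is close to the best possible (Theorems 2 and 3).
- In high dimensions its optimal rate for Gaussian kernel models is $1/\log n$ (Theorem 4).

### 3.1 Mathematical Preliminaries

Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. The theorems hold for all sufficiently large $n$.

Let $\psi(t)$ be either $\min(1,|t|)$ or $|t|$. For a given estimator, put

$$\delta:=\sup_{(P,Q)}\mathrm E\,P\psi(\log(\widehat w/w)).$$

The loss (2) equals $P\phi(\log(\widehat w/w))$ with $\phi(t)=e^t-1-t\ge\phi(-|t|)$. The map $u\mapsto\phi(-u)$ is convex and increasing for $u\ge0$, and is at least $u^2/3$ on $[0,1]$. Jensen's inequality gives

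$$\sup_{(P,Q)}\mathrm E\,\mathrm{KL}(\widehat w)\ge\min(1,\delta)^2/3.\tag{5}$$

Our lower bounds are proved for $\delta$. The upper bounds in Theorems 1–3 come from the following routine lemma.

**Lemma 1** *Let $0<\epsilon\le1/2$. The constants below depend only on $\eta$.*

1. *If every $v\in\mathcal W$ oscillates by at most $\epsilon$ on each of $N$ cells partitioning the domain, then (3) has risk at most $C(\epsilon^2+N/n)$.*
2. *If $\mathcal W$ has an $\epsilon$-net of size $N$ in the supremum norm, then $R_n(\mathcal W)\le C(\epsilon^2+\log(N/\epsilon)/n)$.*

### 3.2 Non-Parametric Case

Let $\mathcal H_s$ consist of the functions $e^u$ with $u$ in the unit Hölder ball of order $s$ on $\mathcal D$. Order one means Lipschitz. The unrestricted rate is the classical $R_n(\mathcal H_s)\asymp n^{-2s/(2s+d)}$.

**Theorem 1** *Fix $d\ge1$ and $s>0$. If $s\le1$, then $R_n^{\rm two}(\mathcal H_s)\asymp R_n(\mathcal H_s)$. If $s>1$, there is $\beta=\beta(s,d)>0$ such that*

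$$R_n^{\rm two}(\mathcal H_s)\ge n^{\beta}R_n(\mathcal H_s).$$

### 3.3 Parametric and Kernel Models

Next we consider a single Gaussian kernel, and the non-negative kernel expansions used by KLIEP, here with free centers:

$$\mathcal K_\sigma:=\{1\}\cup\{K_\sigma(\cdot,c):\|c\|\le2\},\qquad
\mathcal G_\sigma:=\{1\}\cup\operatorname{conv}\{K_\sigma(\cdot,c):\|c\|\le2\}.$$

**Theorem 2** *Fix $d\ge1$ and $\sigma>0$. Then*

$$c\,\frac{n^{-2/(d+1+2^{-d})}}{(\log n)^{2d}}\le R_n^{\rm two}(\mathcal K_\sigma)\le R_n^{\rm two}(\mathcal G_\sigma)\le Cn^{-2/(d+2)},$$

*whereas $R_n(\mathcal G_\sigma)\le C(\log n)^{d+1}/n$.*

**Remark 1** The lower bound eventually exceeds $n^{-2/(d+1)}$. To reach risk $\epsilon^2$, a two-step method therefore needs at least of order $\epsilon^{-(d+1)}$ samples. A direct method needs $\epsilon^{-2}$, up to logarithms. The same lower bound holds for every $\mathcal H_s$, because $\mathcal K_\sigma\subset\mathcal H_s$ for large $\sigma$.

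In the following two settings, the histogram has exactly the optimal exponent.

**Theorem 3**

1. *Fix $d$, and let $\mathcal L=\{1\}\cup\{e^{-\|\cdot-c\|}:\|c\|\le1\}$. Then $R_n(\mathcal L)\le C(\log n)/n$ and*
$$c\,n^{-2/(d+2)}(\log n)^{-2}\le R_n^{\rm two}(\mathcal L)\le Cn^{-2/(d+2)}.$$
2. *Fix $\nu>0$. Restrict $Q$ to a known set $\mathcal X\subset\mathcal D$ that can be covered by $2h^{-\nu}$ sets of diameter $h$, for every $h\le1$. Then $R_n^{\rm two}(\mathcal G_1)\le Cn^{-2/(\nu+2)}$. If $d\ge\log_2n$, there is such a set for which*
$$R_n^{\rm two}(\mathcal K_1)\ge c\,n^{-2/(\nu+2)}(\log n)^{-2}.$$
*These constants depend only on $\nu$.*

Lemma 1 and Theorems 1–3 are proved in Appendix A. Their lower bounds use the bounded loss $\psi(t)=\min(1,|t|)$, so they are not caused by rare, very large errors.

### 3.4 High-Dimensional Case

Finally, we let the dimension grow with the sample size.

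**Theorem 4** *For every $d$, the mixture ratio has risk at most $C/\log n$ over $\mathcal G_1$, and KLIEP has risk at most $C/\sqrt n$. If $d\ge64\log n$, then*

$$\frac c{\log n}\le R_n^{\rm two}(\mathcal K_1)\le R_n^{\rm two}(\mathcal G_1)\le\frac C{\log n}.$$

*All constants are universal.*

Thus the sample size needed for risk $\epsilon$ in all dimensions is $e^{\Theta(1/\epsilon)}$ for the best two-step method and $O(\epsilon^{-2})$ for KLIEP. The proof is in Appendix B.

**Remark 2** The proofs use discrete distributions, but the lower bounds in Theorems 1, 2, 3(1) and 4 persist if $Q$ must have an infinitely differentiable density. Those in Theorems 2 and 4 also persist, with one additional input dimension, if an oracle multiplies $\widehat w$ by the best constant. Normalizing the weights afterwards therefore does not remove the gap. Both statements are proved in Appendix C.

## 4 Illustrative Example

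This section explains the mechanism informally. Take $d=1$ and the model $\mathcal L$. Let $Q$ sit on $N$ equally spaced points with unknown but comparable masses.

Multiplying $Q$ about $N\log n$ times by kernels centered near a point $x$ concentrates it at $x$. Each multiplication is an admissible shift. Hence, at each step, the change in $\log B(x)$ must match the change in the log-mass of $x$ to within about $\delta$. At the end the sample is $(x,\dots,x)$, whatever the original masses were.

If $\delta\ll1/(N\log n)$, the original $\log B(x)$ must therefore be close to $\log Q\{x\}$ plus a term that does not depend on $Q$. A statistic that follows $Q\{x\}$ in this way fluctuates by about $\sqrt{N/n}$. The other sample cannot cancel that fluctuation. Balancing the two requirements gives $\delta\gtrsim n^{-1/3}$, up to a logarithm.

Gaussian kernels are flat at their centers, so resolving a spacing $h$ takes $h^{-2}$ multiplications instead of $h^{-1}$. Two observations recover almost all of this loss. Points that have become too light to be sampled can be deleted. Once its neighbors are gone, a cluster lying on a paraboloid can be resolved by log-linear factors, which are quotients of Gaussian kernels. Nesting paraboloids of decreasing dimension gives Theorem 2.

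## 5 Discussion

In this section, we relate the results to earlier work.

### 5.1 Separate Density Estimation

Sugiyama et al. (2008) compared KLIEP experimentally with a ratio of separately cross-validated kernel density estimators. That baseline has the form (1). Kanamori et al. (2010) compared particular parametric two-step and direct estimators. Sugiyama et al. (2013) criticized differences of Gaussian kernel density estimators because of the limited order of the kernel. None of these works bounds the risk of all two-step estimators from below.

On the positive side, Kpotufe (2017) showed that ratios of local counts exploit Hölder smoothness of order at most one, as well as low intrinsic dimension. Lemma 1(1) is a version of that idea. Theorem 1 shows that the restriction on the order is necessary for two-step optimality.

### 5.2 Direct Estimation

Convergence rates for direct estimators were given by Sugiyama et al. (2008) and Nguyen et al. (2010). Our bounds on $R_n$ are standard results of that kind. Holzmann and Meister (2026) estimate smooth ratios over classes in which the individual densities cannot be estimated consistently. The case $s\le1$ of Theorem 1 shows that such non-estimability alone does not separate the two approaches.

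### 5.3 Proof Techniques

The last part of Lemma 4 is a bias-variance argument in the spirit of Derumigny and Schmidt-Hieber (2023). Lifting points to a paraboloid is standard in computational geometry (Edelsbrunner and Seidel, 1986). The high-dimensional lower bound uses random coding (Shannon, 1948) and a birthday argument of the kind used by Ben-David and Urner (2012).

The mixture ratio uses the estimator of Kiefer and Wolfowitz (1956) and an approximate form of its optimality condition (Lindsay, 1983). The observation that a mixture component with large variance can profitably be split appears in Rose et al. (1990).

## 6 Conclusions

We have shown that the advantage of direct importance estimation cannot be removed by a better density estimator. The advantage begins just beyond Lipschitz smoothness, and it becomes exponential for Gaussian kernel models in high dimensions.

Some questions remain. Theorem 2 leaves a gap of less than one dimension in the exponent. The lower bounds use very uneven input distributions, and we make no such claim for densities bounded above and below by fixed constants. We have not addressed efficient computation of the mixture ratio, or the error of a predictor trained with the estimated weights.

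## A Proofs of Lemma 1 and Theorems 1–3

### A.1 Proof of Lemma 1 and the Upper Bounds

We use the inequality

$$a\log(a/b)-a+b\le(a-b)^2/b\qquad(a,b>0).\tag{6}$$

For part 1, let $p,q$ be the test and training masses of a cell, and let $\bar w=p/q$ on that cell. Cells of mass zero may be ignored. Then

$$\mathrm{KL}(\widehat w)=P\log(w/\bar w)+\sum_{\rm cells}\{q\widehat w-p-p\log(q\widehat w/p)\}.$$

The first term is at most $C\epsilon^2$ by (6). A binomial variable $V$ with parameters $(n,q)$ satisfies $\mathrm E(1+V)^{-1}\le1/((n+1)q)$. Hence $\mathrm E\,q\widehat w\le p+1/n$ and

$$-\mathrm E\log(q\widehat w/p)\le\log\mathrm E[p/(q\widehat w)]\le1/(nq).$$

Each cell contributes at most $(1+p/q)/n\le C/n$.

For part 2, take the candidates $g=tv$, with $v$ in the net and $t$ in an $\epsilon$-grid of $[\eta,1/\eta]$. Let $\widehat g$ minimize $Q_ng-P_n\log g$, or equivalently

$$D_n(g):=Q_n(g-w)-P_n\log(g/w).$$

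This is an average of $n$ bounded i.i.d. variables with mean $\mathrm{KL}(g)$. Their second moment is at most $C\,\mathrm{KL}(g)$, since $\mathrm{KL}(g)\asymp Q(g-w)^2$. Bernstein's inequality and a union bound give

$$\mathrm E\max_g\{\mathrm{KL}(g)-2D_n(g)\}\le C\log(N/\epsilon)/n.$$

Also $\mathrm ED_n(\widehat g)\le\min_g\mathrm{KL}(g)\le C\epsilon^2$. This proves the lemma. ∎

All two-step upper bounds in Theorems 1–3 follow by taking cells of diameter $h$. The oscillation is $Ch^s$ for $\mathcal H_s$ with $s\le1$, and $Ch$ for the kernel models. The number of cells is $Ch^{-d}$, or $2h^{-\nu}$ in Theorem 3(2).

The direct upper bounds follow from three entropy estimates.

- For $\mathcal H_s$, $\log N\le C\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- For $\mathcal L$, a grid of centers gives $\log N\le C\log(1/\epsilon)$.
- For a Gaussian mixture $v$, Taylor expansion approximates $v(x)e^{\|x\|^2/2\sigma^2}$ within $\epsilon$ by a polynomial of degree $O(\log(1/\epsilon))$ with bounded coefficients. Thus $\log N\le C\log^{d+1}(1/\epsilon)$.

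Finally, $\mathrm{KL}(\widehat w)\ge Q(\sqrt{\widehat w}-\sqrt w)^2$. With $Q$ uniform, the classical lower bound for Hölder density estimation gives $R_n(\mathcal H_s)\ge cn^{-2s/(2s+d)}$ (see Nguyen et al., 2010; Tsybakov, 2009).

### A.2 Chains of Shifts

Fix a two-step estimator and a finite set $S\subset\mathcal D$. For a non-zero weight function $q:S\to[0,\infty)$, let $\bar q$ be its normalization.

We construct samples for all $q$ on one probability space. Take independent standard exponential variables $E_{i,z}$, and let the $i$-th point of $X(q)$ minimize $E_{i,z}/q(z)$ over $z$. Then $X(q)$ is an i.i.d. sample from $\bar q$. Moreover, $X(q1_V)=X(q)$ whenever all points of $X(q)$ lie in $V$. For $x$ of positive weight, define

$$Z(q,x):=\log B(X(q))(x)-\log\bar q(x),\qquad
\rho_x(q,q'):=\mathrm E\,\psi\big(Z(q,x)-Z(q',x)\big).$$

Each $\rho_x$ satisfies the triangle inequality. Call a function a *step* on $U\subset S$ if it is proportional on $U$ to $v/v'$ for some $v,v'\in\mathcal W$. The reciprocal of a step is a step.

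**Lemma 2** *For either choice of $\psi$ and every $v\in\mathcal W$,*

$$\sum_x\overline{vq}(x)\,\rho_x(q,vq)\le2\delta.\tag{7}$$

*If $h$ is a step on the support of $q$, then $\sum_x\bar q(x)\rho_x(q,hq)\le4\delta/\eta^2$.*

**Proof** Draw an independent test sample $X'$ from $\overline{vq}$, and put $Z'(x)=\log A(X')(x)-\log\overline{vq}(x)$. For the admissible pair $(\overline{vq},\bar q)$, the error $\log(\widehat w/w)$ is $Z'(x)-Z(q,x)$. For the admissible pair $(\overline{vq},\overline{vq})$, it is $Z'(x)-Z(vq,x)$. Subtracting proves (7).

For $h\propto v/v'$, apply (7) to $(q,v)$ and to $(hq,v')$. Both lead to $\overline{vq}$, and $\bar q\le\eta^{-2}\overline{vq}$. ∎

For the rest of Appendix A, let $\psi(t)=\min(1,|t|)$, let $T=12\log n$, and assume $|S|\le n$. Write $\Gamma_{k,J}=2^{-J}\{0,\dots,2^J-1\}^k$.

**Definition 2** *Let $k,J\ge1$ be integers, $p\in[1,2]$, $\kappa\ge1$ and $0\le\lambda\le1/8$. A split of $U\subset S$ is a partition into blocks $U_a$, $a\in\Gamma_{k,J}$, of equal size, together with functions $F_c$, $c\in\Gamma_{k,J}$. Each $e^{-F_c/\kappa}$ must be a step on $U$, and*

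$$\tfrac12\|a-c\|^p\le F_c(x)\le2\|a-c\|^p+\lambda2^{-Jp}\qquad(x\in U_a).\tag{8}$$

*The cost of the split is $\kappa T2^{Jp}e^{2\lambda T}$.*

**Lemma 3** *For a split of cost $L$ and every $q:S\to[1,16]$,*

$$\frac1{|U|}\sum_a\sum_{x\in U_a}\rho_x(q1_U,q1_{U_a})\le C(L\delta+1/n),$$

*where $C$ depends only on $k$ and $\eta$.*

**Proof** For each block we build a chain of weights $qe^{-G}$, changing $G$ by some $\pm F_c/\kappa$ at a time. We use the following consequence of Lemma 2. If the current distribution gives mass at least $\alpha/|V|$ to each point of a set $V$, then the average of $\rho_x$ over $V$ for one step is at most $C\delta/\alpha$.

*Step 1. Approaching a block.* For $0\le j\le J$, let $c_j$ be the lower corner of the half-open dyadic cube of side $2^{-j}$ containing $a$. Let $V_j$ be the union of the blocks indexed by that cube. Thus $V_0=U$, $c_J=a$ and $V_J=U_a$. Set $G_{-1}=0$ and

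$$G_j=\lceil\kappa2^{jp}\rceil F_{c_j}/\kappa.$$

Move from $G_{j-1}$ to $G_j$ by first adding $G_j$ in steps and then removing $G_{j-1}$ in steps. This part of the chain is the same for all points of $V_j$.

Along it, (8) gives $G\le G_{j-1}+G_j\le C$ on $V_j$. At each moment, $G$ also dominates one of $G_{j-1},G_j$ on all of $U$. For $0\le i\le J$,

$$\sum_{x\in U}e^{-G_i(x)}\le|U_a|\sum_{a'}e^{-(2^i\|a'-c_i\|)^p/2}\le C|U_a|2^{(J-i)k}=C|V_i|.$$

Hence $\sum_Ue^{-G}\le C|V_j|$, a bound that is trivial for $j=0$. Every point of $V_j$ therefore has mass at least $c/|V_j|$. There are at most $C\kappa2^{Jp}$ steps in total. Averaging over the cubes at each level, their contribution is at most $C\kappa2^{Jp}\delta$.

*Step 2. Suppressing the other blocks.* Continue from $G_J$ to $G_*=\lceil\kappa T2^{Jp}\rceil F_a/\kappa$. Throughout, $G\ge G_J$ on $U$ and $G\le2\lambda T$ on $U_a$. Every point of $U_a$ has mass at least $ce^{-2\lambda T}/|U_a|$. These steps contribute at most $CL\delta$.

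*Step 3. Deleting them.* Outside $U_a$ we have $G_*\ge T/2$. The ratio of the mass outside $U_a$ to the mass inside is thus at most

$$16ne^{-T/2+2\lambda T}\le16n^{-2}.$$

Deleting the outside weights changes the sample with probability at most $16/n$. It changes the log-mass of $x\in U_a$ by at most $16n^{-2}$. Since $\psi\le1$, the contribution is at most $C/n$.

*Step 4. Restoring the weights.* Remove $G_*$ in steps on $U_a$. Every point keeps mass at least $e^{-2\lambda T}/(16|U_a|)$, so the contribution is at most $CL\delta$. The chain ends at $q1_{U_a}$. ∎

**Lemma 4** *Let $17\le|S|\le n$. Suppose $S$ can be reduced to singletons in rounds, where each round splits every current block with the same parameters. Let $L$ be the sum, over rounds, of the cost of one such split. Then, for $n\ge n_0$,*

$$\delta\ge c\min\left(\frac1L,\sqrt{\frac{|S|}n}\right).$$

*Here $c$ and $n_0$ depend only on $\eta$ and the largest $k$ used.*

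**Proof** Put $N=|S|$. There are at most $\log_2n$ rounds. By Lemma 3, every $q:S\to[1,16]$ satisfies

$$\frac1N\sum_x\rho_x(q,1_{\{x\}})\le C\left(L\delta+\frac{\log n}n\right).\tag{9}$$

If the right-hand side exceeds $1/48$, then $\delta\ge c/L$. We may therefore assume that it does not.

*Step 1. The estimator follows the mass of a point.* Choose $x$ uniformly from $S$. Choose the weights independently, each equal to $1$, equal to $16$, or uniform on $[1,16]$, with probability $1/3$ each.

Condition on $x$, the seed, and the weights of the other points, whose sum we call $m\ge16$. Let $Y_u$ denote $\log B(X(q))(x)$ when $q(x)=u$. The number $b=\log B(x,\dots,x)(x)$ is now fixed, and

$$Z(q,x)-Z(1_{\{x\}},x)=Y_u-b-\log\frac u{u+m}.\tag{10}$$

Add the conditional expectations of $\psi$ of (10) at $u=1$ and $u=16$. By (9), this sum has mean at most $1/16$. With probability at least $1/2$ it is at most $1/8$. On that event, at each of the two endpoints, (10) has absolute value below $1/2$ with conditional probability at least $3/4$.

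The values of $\log(u/(u+m))$ at the endpoints differ by at least $\log8>2$. Hence there is an interval $I$ of length one such that $\pi_t(u):=\Pr(Y_u>t)$ satisfies

$$\pi_t(1)\le1/4,\qquad\pi_t(16)\ge3/4\qquad(t\in I).$$

*Step 2. It must then fluctuate.* The chi-square divergence between the distributions with $q(x)=u$ and $q(x)=u'$ is at most $4(u-u')^2/m\le8(u-u')^2/N$. Pinsker's inequality for $n$ samples gives

$$|\pi_t(u)-\pi_t(u')|\le2\sqrt{n/N}\,|u-u'|.$$

So, for each $t\in I$, we have $\pi_t(u)\in[1/4,3/4]$ on a set of $u$ of length at least $\frac14\sqrt{N/n}$. If $Y'_u$ is a conditionally independent copy of $Y_u$, then

$$\mathrm E\,\psi(Y_u-Y_u')\ge\int_I2\pi_t(u)(1-\pi_t(u))\,dt.$$

Averaging over $u$ and the conditioning gives $\mathrm E\,\psi(Y_u-Y'_u)\ge c\sqrt{N/n}$.

On the other hand, fix $q$ and compare both copies with $\log A(X')(x)$ for a third independent sample $X'$ from $\bar q$. The pair $(\bar q,\bar q)$ is admissible and $1/N\le16\bar q(x)$. The same average is therefore at most $32\delta$. ∎

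It remains to construct large sets that can be reduced cheaply. In each case, Lemma 4 and (5) then give the result.

### A.3 Lower Bound in Theorem 1

Let $s>1$ and $p=\min(s,2)$. For some $\epsilon_0>0$, the model contains $\exp(-\epsilon_0\|x-c\|^p)$ for $\|c\|\le1$, and $\exp(tx_1)$ for $|t|\le\epsilon_0$. Set

$$\alpha=\frac p{2p+d},\quad\xi=\frac{p-1}{2p+d},\quad\lambda=\frac\xi{100},\quad\mu=\frac\lambda{1+\lambda},\quad\xi'=\frac{\xi\log2}{4\log(1/\mu)}.$$

Choose integers $I,J$ with $\mu^{-I}\asymp n^{\xi/4}$ and $2^J\asymp n^{1/(2p+d)-\xi'/(2d)}$. Then $2^I\asymp n^{\xi'}$. Let $S$ consist of the points

$$x=\frac{a+ye_1}{2\sqrt d},\qquad a\in\Gamma_{d,J},\qquad y=\frac{2^{-J}}{2T}\sum_{i=0}^{I-1}b_i\mu^i,\qquad b_i\in\{0,1\}.$$

First split according to $a$, using $F_c=\|a+ye_1-c\|^p$ and a constant $\kappa$. Since $y\le2^{-J}/T$, condition (8) holds with $1/T$ in place of $\lambda$. The cost is at most $CTn^{\alpha-\xi'/(2d)}$.

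Next split according to $b_0,b_1,\dots$ in turn. Once the earlier digits are fixed,

$$u:=\sum_{l\ge i}b_l\mu^{l-i}\in[0,\lambda]\cup[1,1+\lambda]$$

is an affine function of $x_1$ with slope at most $C2^JT\mu^{-i}$. The functions $F_0=u/2$ and $F_{1/2}=(1+\lambda-u)/2$ define a split over $\Gamma_{1,1}$, with exponent one and $\kappa\le C2^JT\mu^{-i}$. Since $e^{2\lambda T}\le n^{\xi/4}$, these rounds together cost at most

$$CT^22^Jn^{\xi/2}\le CT^2n^{\alpha-\xi/2}.$$

Finally, $|S|=2^{Jd+I}\asymp n^{1-2\alpha+\xi'/2}=o(n)$. Both terms in Lemma 4 thus exceed $n^{-\alpha}$ by a positive power of $n$. Since $\alpha\le s/(2s+d)$, the theorem follows. ∎

### A.4 Lower Bound in Theorem 2

*Step 1. Nested paraboloids.* Put

$$\gamma=\sum_{k=1}^dk2^{k-d-1}=d-1+2^{-d},\qquad M=n^{1/(\gamma+2)},$$

$$J_k=\lfloor2^{k-d-1}\log_2M\rfloor,\qquad r_k=\frac{2^{-J_k}}{6dT}.$$

We define sets $S_k\subset\mathbb R^k$ and maps $\Lambda_k:S_k\to\mathbb R^{k+1}$ recursively. Let $S_0$ be one point and $\Lambda_0=0$. For $1\le k\le d$, let $S_k$ consist of the points

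$$z=a+y,\qquad a\in\Gamma_{k,J_k},\quad y\in r_k\Lambda_{k-1}(S_{k-1}),$$

and let $\Lambda_k(z)=(z,\|z\|^2-\|y\|^2)$.

By induction, $\|y\|\le2^{-J_k}/T$, $\|z\|\le2\sqrt d$ and $\|\Lambda_k(z)\|\le6d$. In particular, the decomposition $z=a+y$ is unique. Take $S=bS_d$ with $b=\min(\sigma,1)/(2\sqrt d)$. Then $S\subset\mathcal D$ and

$$|S|=\prod_k2^{kJ_k}\asymp M^\gamma.$$

*Step 2. The first round.* Split $S$ according to $a$, using $F_c=\|z-c\|^2$. With $\kappa=2\sigma^2/b^2$, we have $e^{-F_c/\kappa}=K_\sigma(x,bc)$. Condition (8) holds with $p=2$ and $\lambda=1/T$. The cost is at most $CT4^{J_d}\le CTM$.

*Step 3. The remaining rounds.* For $k=d-1,\dots,1$, each current block is a copy of $S_k$. On it, the first $k+1$ coordinates of $x$ equal a constant vector plus $br_{k+1}\cdots r_d\Lambda_k(z)$. Write $z=a+y$ and split according to $a$, using

$$F_c=\|z-c\|^2-\|y\|^2=\|a-c\|^2+2(a-c)^\top y.$$

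Since $\|y\|\le2^{-J_k}/4$, condition (8) holds with $p=2$ and $\lambda=0$.

The function $F_c$ is affine in $\Lambda_k(z)$. It is therefore affine in $x$ on the block, with gradient norm at most $C/(r_{k+1}\cdots r_d)$. Every $e^{\theta^\top x}$ with $\|\theta\|\le\sigma^{-2}$ is a step, being proportional to $K_\sigma(x,\sigma^2\theta)/K_\sigma(x,0)$. We may thus take $\kappa=C/(r_{k+1}\cdots r_d)$. The cost is at most

$$CT^{d-k+1}\,2^{J_{k+1}+\dots+J_d}\,4^{J_k}\le CT^dM^{1-2^{k-d}}M^{2^{k-d}}=CT^dM.$$

Since $\sqrt{|S|/n}\asymp1/M$, Lemma 4 gives $\delta\ge c/(T^dM)$. ∎

### A.5 Lower Bounds in Theorem 3

For part 1, take $S=\Gamma_{d,J}/\sqrt d$ with $2^J\asymp n^{1/(d+2)}$. One split reduces it to singletons, with $F_c=\|a-c\|$, $\kappa=\sqrt d$, $p=1$ and $\lambda=0$. Its cost is $CT2^J$, so $\delta\ge cn^{-1/(d+2)}/T$.

For part 2, put $\mu=2^{-1/\nu}$ and $r=\sqrt{1-\mu^2}$. Let $I=\lfloor\frac{\nu}{\nu+2}\log_2n\rfloor$ and

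$$\mathcal X=S=\left\{r\sum_{i=1}^Ib_i\mu^ie_i:b_i\in\{0,1\}\right\}.$$

Fixing the first $i$ digits leaves diameter at most $\mu^i$, so the covering condition holds. Split one digit at a time over $\Gamma_{1,1}$, using $F_0=b_i/2$, $F_{1/2}=(1-b_i)/2$, $\kappa=1/(r\mu^i)$, $p=1$ and $\lambda=0$. The total cost is at most $CT2^{I/\nu}$, and $|S|=2^I$. Hence $\delta\ge cn^{-1/(\nu+2)}/T$. ∎

## B Proof of Theorem 4

Members of $\mathcal G_1$ take values in $[\eta,1]$ with $\eta=e^{-9/2}$. Apart from the constant $1$, they have $H$-norm at most one.

### B.1 Upper Bounds

The unit ball of $H$ has Rademacher complexity at most $n^{-1/2}$. By symmetrization and contraction (Ledoux and Talagrand, 1991),

$$\Delta:=\sup_{v\in\mathcal G_1}\{|(Q_n-Q)v|+|(P_n-P)\log v|\}$$

has expectation at most $C/\sqrt n$. KLIEP satisfies $Q\widehat w\le1+C\Delta$ and, by optimality, $P\log\widehat w\ge P\log w-C\Delta-1/n$. This proves its risk bound. We turn to the mixture ratio.

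*Step 1. Approximate optimality.* Functions in $\mathcal F$ take values in $[e^{-4/\tau},e^{1/(2\tau)}]$, so their ratios are at most $R:=e^{5/\tau}$. Write $f=\widehat f_{\rm tr}$ and

$$e_Q=\sup_{f'\in\mathcal F}Q\log f'-Q\log f,$$

and define $e_P$ likewise from $\widehat f_{\rm te}$.

The exponents in (4) have Rademacher complexity at most $4/(\tau\sqrt n)$. Apply contraction to the exponential, pass to the convex hull, and apply contraction to the logarithm. Symmetrization then gives $\mathrm Ee_Q,\ \mathrm Ee_P\le CR/(\tau\sqrt n)$.

For $f'\in\mathcal F$, compare $f$ with $(1-t)f+tf'$, where $t=\tau/R^2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we have $e_Q\ge t\{Q(f'/f)-1\}-t^2R^2$. Thus

$$Q(f'/f)\le1+\epsilon\quad\text{for all }f'\in\mathcal F,\qquad\epsilon:=\tau+R^2e_Q/\tau.\tag{11}$$

In particular, $Q\widehat w\le1+\epsilon$. The normalization constraint of KLIEP therefore holds automatically, in an approximate one-sided form.

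*Step 2. The importance is nearly constant on each component.* Write $f=\sum_i\alpha_ig_{\theta_i}$ and $\pi_i=\alpha_ig_{\theta_i}/f$. Let $w=v/Qv$ with $v\ne1$, and let $y_i$ be $\tau\langle\theta_i,v\rangle_H$ clipped to $[\eta,1]$. Then

$$\frac{g_{\theta_i+v}+g_{\theta_i-v}}2
=g_{\theta_i}e^{-\tau\|v\|_H^2/2}\cosh\big(v-\tau\langle\theta_i,v\rangle_H\big)
\ge g_{\theta_i}\left(1+\frac{(v-y_i)^2}2-\tau\right).$$

If $\|\theta\|_H>2/\tau$, then $g_\theta\le1=g_0$. So the left-hand side is always bounded by a member of $\mathcal F$. Average with weights $\alpha_i$ and apply (11). For $\bar v:=\sum_i\pi_iy_i$, this gives

$$Q(v-\bar v)^2\le Q\sum_i\pi_i(v-y_i)^2\le2(\epsilon+\tau)\le4\epsilon.\tag{12}$$

If $v=1$, take all $y_i=1$, and (12) is immediate.

*Step 3. A competitor for the test sample.* Put $z=\sum_i\alpha_iy_i$. The function $\sum_i\alpha_iy_ig_{\theta_i}/z=f\bar v/z$ belongs to $\mathcal F$. Therefore

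$$P\log\widehat w\ge P\log(\bar v/z)-e_P.$$

The numbers $m_i=Q(g_{\theta_i}/f)$ satisfy $m_i\le1+\epsilon$ and $\sum_i\alpha_im_i=1$. Hence

$$z-Q\bar v=\sum_i\alpha_iy_i(1-m_i)\le\sum_i\alpha_i(1-m_i)_+=\sum_i\alpha_i(m_i-1)_+\le\epsilon.$$

Using $\log u\le u-1$, then (6) and (12), we obtain

$$\begin{aligned}
\mathrm{KL}(\widehat w)&\le\epsilon+e_P+P\log(v/\bar v)+\log(z/Qv)\\
&\le\epsilon+e_P+\frac{Q\{v\log(v/\bar v)-v+\bar v\}+\epsilon}{Qv}\le e_P+C\epsilon.
\end{aligned}$$

The risk is at most $C\{\tau+R^3/(\tau^2\sqrt n)\}$. For $\tau=60/\log n$ we have $R^3=n^{1/4}$, which gives $C/\log n$. ∎

### B.2 Lower Bound

We use the notation of Appendix A.2 with $\psi(t)=|t|$. Let $n\ge100$, and let $m$ be the smallest perfect square that is at least $56\log n$. Then $m\le64\log n\le d$. Take $S=\{-1,1\}^m/\sqrt m$ in the first $m$ coordinates, and write $\xi(x)=\sqrt m\,x$.

*Step 1. A random chain.* Fix $N\in\{n^3,n^5\}$. Draw $z_1,\dots,z_N$ independently and uniformly from $S$, and let $q$ be their empirical distribution. Let $x=z_I$ for a uniform index $I$. Given these, draw independent signs $Y_1,\dots,Y_m$ with

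$$\Pr(Y_j=y)=\frac{e^{y\xi_j(x)}}{2\cosh1}.$$

All these variables are independent of the seed and of the exponential variables that generate the samples.

Put $h_\theta(z)=e^{\theta^\top\xi(z)}$. Move $\theta$ from $0$ to $Y$, one coordinate at a time, in increments of size $1/\sqrt m$. There are $m^{3/2}$ increments. Each multiplies $h_\theta$ by some $e^{\pm e_j^\top z}$, which is proportional on $S$ to $K_1(z,\pm e_j)$.

Consider an increment ending at $\theta(y)=(y_1,\dots,y_{j-1},ty_j,0,\dots,0)$, where $0<t\le1$. The sum

$$D:=\sum_{y\in\{-1,1\}^j}h_{\theta(y)}(z)=(2\cosh1)^{j-1}\,2\cosh t$$

does not depend on $z$. Moreover,

$$\Pr\big((Y_1,\dots,Y_j)=y\mid q,x\big)\le2h_{\theta(y)}(x)/D.$$

Given $q$, the point $x$ has law $q$. By (7), the expected value of $\rho_x$ for this increment is at most

$$\frac2D\sum_y\Big(\sum_zq(z)h_{\theta(y)}(z)\Big)2\delta=4\delta.$$

Summing over the increments gives

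$$\mathrm E\,|Z(h_Yq,x)-Z(q,x)|\le4m^{3/2}\delta.\tag{13}$$

*Step 2. The chain isolates $x$.* Let $\zeta=\sum_{i\ne I}h_Y(z_i)/h_Y(x)$. The signs $Y_j\xi_j(x)$ are independent with mean $\tanh1>0.76$. By Hoeffding's inequality, $h_Y(x)\ge e^{0.6m}$ except with probability $e^{-0.0128m}\le0.04$. On that event, since $\log\cosh1<0.44$,

$$\mathrm E[\zeta\mid x,Y]\le N(\cosh1)^me^{-0.6m}\le Ne^{-m/7}\le n^{-3}.$$

Except with additional probability $(n+1)n^{-3}$, we therefore have both $\zeta\le1$ and $X(h_Yq)=(x,\dots,x)$. Along the chain, the log-mass of $x$ increases by $\log N-\log(1+\zeta)$.

Suppose that $4m^{3/2}\delta\le(\log n)/20$, and define

$$\Delta:=\log B(x,\dots,x)(x)-\log B(X(q))(x).$$

By (13) and Markov's inequality, with probability at least $0.85$,

$$|\Delta-\log N|\le\tfrac12\log n+\log2.\tag{14}$$

*Step 3. The sample does not reveal $N$.* The statistic $\Delta$ depends only on the seed, $x$ and $X(q)$. These $n+1$ points can be generated by drawing indices uniformly from $\{1,\dots,N\}$. Some index repeats with probability at most $n^2/N\le0.01$. If none repeats, the points are independent and uniform on $S$.

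Under this last law, (14) must therefore hold with probability at least $0.84$ for $N=n^3$, and also for $N=n^5$. The two intervals are disjoint, which is a contradiction. Hence

$$\delta>\frac{\log n}{80m^{3/2}}\ge\frac c{\sqrt{\log n}},$$

and (5) completes the proof. ∎

## C Proof of Remark 2

*Smooth densities.* Suppose a two-step estimator has $\psi$-risk at most $\delta$ whenever $Q$ has a smooth density. Define a new estimator by replacing every sample point, and the evaluation point, by $(1-\epsilon)x+\epsilon U$. The variables $U$ are independent, have a smooth density supported inside $\mathcal D$, and form part of the seed. Both $A$ and $B$ use the same perturbed evaluation point.

Let $Q^\epsilon$ be the perturbed training law, which has a smooth density. Each of our models is equicontinuous. Hence the perturbed test law has density $1+o(1)$ with respect to the normalization of $vQ^\epsilon$, and the log-importance changes by $o(1)$. Both statements are uniform over admissible pairs as $\epsilon\to0$. The new estimator thus has $\psi$-risk at most $(1+o(1))^{n+1}\delta+o(1)$ for all admissible pairs. Apply the lower bound and let $\epsilon\to0$.

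*Rescaling.* The proofs of Theorems 2 and 4 use only centers with $\|c\|\le1$. Embed $\mathbb R^d$ in $\mathbb R^{d+1}$, let $e=e_{d+1}$, and let $\widetilde P,\widetilde Q$ be the equal mixtures of $P,Q$ with a point mass at $e$. If $P\propto K_\sigma(\cdot,c)Q$, then $\widetilde P\propto K_\sigma(\cdot,(c,t))\widetilde Q$ for

$$t=\tfrac12+\tfrac12\|c\|^2+\sigma^2\log QK_\sigma(\cdot,c)\in[-3/2,1].$$

Since $\|(c,t)\|\le2$, the new pair is admissible. The same is true when $P=Q$. The new importance equals $w$ on $\mathbb R^d$ and $1$ at $e$.

Given a two-step estimator $\widetilde w$ in dimension $d+1$, replace each sample point by $e$ independently with probability $1/2$, and output $\widehat w(x)=\widetilde w(x)/\widetilde w(e)$. This is again a two-step estimator. For every $a>0$,

$$P\psi\left(\log\frac{\widehat w}w\right)\le2\widetilde P\psi\left(\log\frac{a\widetilde w}{d\widetilde P/d\widetilde Q}\right).$$

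Minimizing over $a$ and taking expectations transfers the lower bounds. ∎
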